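# Thick but Unstable: What Training for Explanation Thickness Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking explanation thickness was introduced to measure how firmly the top-$k$ features of a saliency map hold their places, and the training method R2ET maximizes a surrogate of it. We ask what a model learns when thickness itself is maximized, and we solve the population problem in the limit of small Gaussian perturbations. Every near-optimal model predicts like the Bayes classifier and makes every relevant feature pair thick. Yet wherever the Bayes gap is below an explicit threshold, its top-$k$ set oscillates on a scale far below the perturbation size. We compute how often each feature appears in that set. For a whole range of weights, thickness tends to infinity while precision@$k$ tends to the chance level $k/n$. We also prove a non-asymptotic trade-off behind this effect, and show that R2ET with small weights passes from consistent to unstable explanations at $\lambda_2\asymp\lambda_1^{3/2}$.

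## 1 Introduction

Small input perturbations can reorder a saliency map without changing the prediction [3, 4]. Chen et al. [1] quantify resistance to this by *thickness*: the gap between salient and non-salient features, averaged along segments to nearby inputs. Their ideal objective is the classification loss minus $\lambda$ times thickness. For efficiency they train with a surrogate, R2ET, and they name this substitution as a limitation of the method. We ask whether the ideal objective would produce stable explanations.

**Challenges.** The objective is nonconvex and discontinuous, because the model chooses the ranking on which it is scored. The Hessian bounds in [1] lose their force for rapidly oscillating models, which turn out to be the optimal ones. Exhibiting one thick but unstable model would not settle the question, since the objective might prefer another. We need to describe *all* near-minimizers.

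**Contributions.** We identify thickness with a truncated Riesz transform of the model (Prop. 4.1). It follows that, up to lower-order terms, a model can gain thickness over a nearby model only if its top-$k$ set is unstable (Theorem 4.2). Our main result, Theorem 5.1, gives the limiting optimal value and the risk, thickness and precision of all near-minimizers. It allows any number of classes and any input density with finite Fisher information.

**Results.** Let $\sigma\to0$ be the perturbation scale.

*i*) For $\lambda\asymp\sigma^2$, the regularizer gains thickness if and only if it loses precision.

*ii*) For $\sigma^2\ll\lambda\ll\sigma$, predictions remain asymptotically optimal while precision@$k$ tends to $k/n$. This happens even when the Bayes explanation withstands every stealthy attack.

*iii*) With two classes, precision also stays bounded away from 1 for worst-case thickness, and for R2ET when $\lambda_1^2\ll\lambda_2\ll\lambda_1^{3/2}$. When $\lambda_2\gg\lambda_1^{3/2}$, R2ET recovers the Bayes explanation.

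## 2 Related Work

**Robust explanations.** Thickness and R2ET come from [1]. The shorter version [2] lists Gaussian, uniform and adversarial perturbations as options. Both bound the thickness of a given model, and neither identifies the optimizers. It is known that gradients can be rewritten while predictions barely move [5, 6], and our sawtooth in Appendix A.4 is a device of that kind. Those works show that misleading models exist. We show that an objective designed for stability forces them.

**Spectral and variational analyses.** Mehrpanah et al. [7] analyze averaged gradients as Fourier filters, typically of band-pass type. The thickness filter is high-pass. The closest limit theorem we know is that of Lunk et al. [8], who show that a total-variation form of adversarial training selects Bayes classifiers with small gradient and Barron norms. Their regularizer penalizes gradients and gives compactness, whereas thickness rewards gradients and produces oscillation.

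**Microstructure.** Fine mixtures as minimizing sequences are classical in elasticity [9]. We borrow the Fourier approach to quadratic multi-well energies from Kohn [10], and Lemma A.2 is a variant of Tartar's commutation lemma [11]. The projection in our limit law is known as a sparse top-$k$ operator [12].

## 3 Preliminaries

**Data and models.** Fix $1\le k<n$. We write $|\cdot|$ for the Euclidean norm (the spectral norm for matrices) and $\|\cdot\|$ for the norm of $L^2(\mathbb R^n,dx)$. A *model* is a Lipschitz map $f$ from $\mathbb R^n$ to the strictly positive probability vectors on $C\ge2$ classes. We assume throughout:

- The input $X$ has a density $p$, and $a=\sqrt p$ has a weak gradient with $F=\|\nabla a\|<\infty$.
- The true posterior $\eta$ is a model, and its largest entry is almost surely unique.

The excess cross-entropy is $\mathcal E(f)=\mathbb E\,\mathrm{KL}(\eta(X)\,\|\,f(X))$. Pinsker's inequality gives $\mathbb E|f-\eta|^2\le\mathcal E(f)$, since the entries of $f-\eta$ sum to zero.

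**Saliency and thickness.** Let $c_f(x)$ be the predicted class. Let $S_f(x)$ index the $k$ largest entries of $\nabla f_c(x)$ for $c=c_f(x)$, with ties broken by index. Put
$$s_f=\mathbf 1_{S_f}-\tfrac kn\mathbf 1,\qquad \nu=\tfrac{n}{k(n-k)},\qquad Tu(x)=\mathbb E\,\nabla u(x+t\sigma Z).$$
Here $\sigma Z$ is the perturbation and $t$ is independent and uniform on $[0,1]$. Note that $|s_f|^2\le k$. In expressions such as $Tf_{c_f}$, the class is frozen at $x$ before $T$ is applied.

The pairwise thickness of [1] is $(Tf_{c_f})_i-(Tf_{c_f})_j$. Averaging over $i\in S_f$ and $j\notin S_f$ gives the top-$k$ thickness and the objective in Eq. (4) of [1]:
$$\Theta(f,x)=\nu\langle s_f(x),Tf_{c_f}(x)\rangle,\qquad J(f)=\mathcal E(f)-\lambda\,\mathbb E\,\Theta(f,X).\tag{1}$$

**Threat model.** A perturbation is *stealthy* if it preserves the predicted class. For a random perturbation $\delta$ independent of $X$, the mean precision@$k$ is
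$$P(f,\delta)=\tfrac1k\,\mathbb E\Big[\,|S_f(X)\cap S_f(X+\delta)|\;\mathbf 1\{c_f(X+\delta)=c_f(X)\}\Big].$$
Class changes have vanishing probability in all our limits, so the loss of precision comes from stealthy perturbations.

## 4 Thickness via the Riesz Transform

All proofs are in Appendix A.

**Proposition 4.1.** *Let $Z$ be standard Gaussian and $\tau=\sigma\sqrt{2/\pi}$. Then $R=\tau T$ is the Fourier multiplier*
$$i\,\frac{\xi}{|\xi|}\,\operatorname{erf}\!\big(\sigma|\xi|/\sqrt2\big).$$

The symbol $i\xi/|\xi|$ is that of the Riesz transform, up to sign. For a fixed amplitude, a finer ripple in the model therefore earns more thickness. Averaging does not suppress the ripple, because every segment starts at the point where the ranking was chosen.

The next bound holds for more general noise. Call $Z$ *admissible* if it has an even $C^1$ density $\rho$, a finite fourth moment, and a square-integrable score $W=-\nabla\rho(Z)/\rho(Z)$. Let $\kappa^2=|\mathbb E WW^\top|$, which equals 1 in the Gaussian case.

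**Theorem 4.2 (Thickness gain requires instability).** *Let $Z$ be admissible and $\sigma>0$. For any models $f,g$, with $d^2=\mathbb E|f-g|^2$,*
$$\mathbb E\,\Theta(f,X)\le\nu\,\mathbb E\langle s_f,Tg_{c_f}\rangle+\nu\sqrt k\left[\frac{3\kappa\,d}{\sigma}\sqrt{1-P(f,t\sigma Z)}+K_ZF\,(d+\sigma F)\right],$$
*where $K_Z$ depends only on the law of $Z$.*

*Comments:* (*i*) The first term is the thickness that the reference model $g$ assigns to the features reported by $f$. For fixed $g$, only the term containing $1-P$ can grow as $\sigma\to0$.

(*ii*) Take $g=\eta$. If $\lambda\ll\sigma^2$ and $J(f)\le J(\eta)$, the theorem gives $\mathcal E(f)=O(\lambda)$, so $d/\sigma\to0$. Such weights gain no thickness over $\eta$ in the limit.

## 5 Analyses of thickness training and R2ET

### 5.1 The limit law for exact thickness

Let $Z$ be standard Gaussian, and put $\mu=\lambda\nu/\tau^2$ and $\alpha=\mu\tau$. With $n$, $k$ and the data fixed, consider any sequence of parameters such that
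$$\sigma\to0,\qquad\alpha\to0,\qquad 1/\mu\to\gamma\in[0,\infty).\tag{2}$$
Up to subsequences, this is the whole range $\sigma^2\lesssim\lambda\ll\sigma$.

Write $c_*=c_\eta$, $\eta_*=\eta_{c_*}$, $v=\eta_*(1-\eta_*)$ and $b=\nabla\eta_{c_*}$. Thus $b/v$ is the gradient of the log-odds of the Bayes class. Define
$$q(x)=\text{the Euclidean projection of }\gamma\,\frac{b(x)}{v(x)}\text{ onto }\Delta=\Big\{q\in[0,1]^n:\sum_iq_i=k\Big\}.$$
Explicitly, $q_i=\min\{1,\max\{0,\gamma b_i/v-\theta\}\}$, with $\theta$ chosen to make the sum $k$. Put
$$\bar q=q-\tfrac kn\mathbf 1,\qquad B=\gamma\,\mathbb E\langle\bar q,b\rangle,\qquad V=\mathbb E\big[v\,(k-|q|^2)\big].$$

**Theorem 5.1.** *Under (2), $\inf J/\alpha^2\to-(B+V/2)<0$. Every sequence of models with $J(f)/\inf J\to1$ has the following properties.*

*(a) **It is accurate.** $\mathcal E(f)/\alpha^2\to V/2$ and $\Pr(c_f\ne c_*)\to0$.*

*(b) **It is thick.** $\mathbb E\,\Theta(f,X)/(\nu\mu)\to B+V$. For each $\varepsilon>0$, with probability tending to 1, all pairs $i\in S_f(X)$, $j\notin S_f(X)$ have thickness at least $\mu\,(v(X)-\varepsilon)$.*

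*(c) **Its top-$k$ set has local frequencies $q$.** For every fixed random vector $U$ that has a density and is independent of $X$,*
$$\Pr\nolimits_U\big(i\in S_f(X+\sigma U)\big)\to q_i(X)\ \text{ in probability},\qquad P(f,\sigma U)\to\frac{\mathbb E|q(X)|^2}{k}.$$

Let $\operatorname{gap}(x)$ be the difference between the $k$-th and $(k+1)$-th largest entries of $b/v$. By the explicit formula, $q(x)$ is a $0/1$ vector exactly when $\gamma\operatorname{gap}(x)\ge1$.

**Corollary 5.2.** *The same models satisfy:*

*(a) If $\sigma^2\ll\lambda\ll\sigma$, then $\mathbb E\,\Theta(f,X)\to\infty$ and $P(f,\sigma U)\to k/n$.*

*(b) Fix any $r>0$. Outside a set of vanishing probability, every input with $\gamma\operatorname{gap}(x)<1$ has its top-$k$ set changed by a stealthy perturbation of norm at most $r\sigma$.*

*(c) If $\gamma>0$, the gain $\mathbb E\,\Theta(f,X)-\mathbb E\,\Theta(\eta,X)$ converges to a number in $[\nu V/(2\gamma),\ \nu V/\gamma]$.*

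*Comments:* (*i*) We have $V=0$ exactly when the limiting precision is 1. By (c), the regularizer gains thickness if and only if it loses precision.

(*ii*) At the inputs in (b), any valid certified radius is a vanishing fraction of $\sigma$, although every relevant pair is thick.

(*iii*) When $\gamma=0$, substituting these limits shows that Theorem 4.2 is tight within a factor $3/\sqrt{\pi\,\mathbb Ev}$, whatever $n$ and $k$ are.

### 5.2 R2ET and worst-case thickness

In this subsection $C=2$, $p$ is $C^1$, all models are $C^2$, and $\eta$ has a bounded Hessian. The population R2ET objective is
$$J_R(f)=\mathcal E(f)-\lambda_1\,\mathbb E\sum_{i\in S_f,\,j\notin S_f}(\partial_if_{c_f}-\partial_jf_{c_f})+\lambda_2\,\mathbb E|\nabla^2f_{c_f}|.$$

**Theorem 5.3.** *Let $\lambda_1,\lambda_2>0$ tend to zero.*

*(a) If $\lambda_2\gg\lambda_1^{3/2}$ and $J_R(f)\le J_R(\eta)$, then $\mathcal E(f)\to0$ and $\mathbb E|\nabla f_1-\nabla\eta_1|\to0$. If also $\operatorname{gap}(X)>0$ almost surely, then $\Pr(S_f\ne S_\eta)\to0$, and $P(f,\delta)\to1$ whenever $\delta\to0$ in probability.*

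*(b) If $\lambda_1^2\ll\lambda_2\ll\lambda_1^{3/2}$, then $\inf J_R$ is eventually finite and negative. Models with $J_R(f)\le\frac12\inf J_R$ satisfy $\mathcal E(f)\to0$ and $\limsup P(f,\sigma Z)<1$. Here $Z$ is Gaussian and $\sigma=\theta_n\lambda_2/\lambda_1\to0$, with $\theta_n>0$ depending only on $n$.*

Replacing the random perturbation by the worst one does not remove the effect. Let $J_W$ be (1) with the expectation over $\sigma Z$ replaced by the minimum over $|\delta|\le\sigma$.

**Proposition 5.4.** *Let $\sigma\to0$ and $\sigma^2\ll\lambda\ll\sigma$. Then $\inf J_W$ is eventually finite and negative. Models with $J_W(f)\le\frac12\inf J_W$ satisfy $\mathcal E(f)\to0$ and $\limsup P(f,t\sigma Z)<1$ for every admissible $Z$ supported in the unit ball.*

## 6 Case study: two Gaussian classes

Take equally likely classes $\mathcal N(\pm\beta/2,I)$ with $\beta=(3,1,-1,-3)$, and let $k=2$. Then $b/v=\pm\beta$, so the Bayes top-2 set is constant on each predicted class. No stealthy perturbation of any size can change it.

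Theorem 5.1 gives the following limits for thickness training. The frequencies are shown for the first class.

| $1/\gamma$ | Frequencies $q$ | Thickness relative to Bayes | Precision@2 |
|---|---|---|---|
| $\le2$ | $(1,1,0,0)$ | 1 | 1 |
| 4 | $(1,\frac34,\frac14,0)$ | 1.25 | 0.8125 |
| 8 | $(\frac78,\frac58,\frac38,\frac18)$ | 2 | 0.65625 |
| 20 | $(0.65,0.55,0.45,0.35)$ | 5 | 0.525 |
| $\infty$ | $(\frac12,\frac12,\frac12,\frac12)$ | $\infty$ | 0.5 |

The excess risk vanishes in every row. Selecting among these models by thickness would pick the least stable one.

## 7 Conclusion

At the population optimum, thickness training enlarges a small gap by making the competing features alternate at the top. The limiting frequencies are a sparse top-$k$ projection of the log-odds gradient. In R2ET, a sufficiently strong Hessian penalty prevents this.

The limit theorems concern near-global optima over unrestricted models in fixed dimension, with signed gradients ranked by the model being trained. They do not describe training dynamics or training against a frozen ranking, and they do not contradict the experiments in [1]. Theorem 4.2 applies to every model at every $\sigma$. We obtain the exact law only for Gaussian perturbations.

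## A Proofs

Appendix A.1 covers Sec. 4. Appendices A.2–A.5 prove Theorem 5.1 and its corollary. Appendix A.6 covers Sec. 5.2. The Fourier transform is unitary, and $^*$ denotes the $L^2$ adjoint.

### A.1 The multiplier and the trade-off

**Proof of Prop. 4.1.** On the Sobolev space $H^1$, the multiplier of $T$ is
$$i\xi\int_0^1\exp(-t^2\sigma^2|\xi|^2/2)\,dt=\frac{i\xi}{\tau|\xi|}\operatorname{erf}(\sigma|\xi|/\sqrt2).$$
In particular, $R$ extends to a contraction on $L^2$. ∎

For admissible $Z$, write $x'=x+t\sigma Z$. For fixed $t$, integration by parts gives $\mathbb E_Z\nabla u(x')=\mathbb E_Z[Wu(x')]/(t\sigma)$. Hence, if one of $\beta,u$ is in $H^1$ and the other is bounded and Lipschitz,
$$\beta\,Tu-T(\beta u)=\mathbb E\Big[W\,\frac{\beta(x)-\beta(x')}{t\sigma}\,u(x')\Big].\tag{3}$$

**Lemma A.1.** *Let $w=f-g$ be a difference of models and $d=\|aw\|$. Then*
$$\int a\,\max_c|a\,Tw_c-T(aw_c)|\le K_ZF(d+\sigma F).$$

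*Proof.* Fix $t,Z$ and put $D(x)=|a(x)-a(x')|/(t\sigma)$. Then $\|D\|\le F|Z|$. Since $|w|\le\sqrt2$,
$$a(x)|w(x')|\le a(x')|w(x')|+\sqrt2\,\sigma D(x).$$
By (3) and Cauchy–Schwarz, the integral is at most $\mathbb E\big[|W|\,(F|Z|d+\sqrt2\sigma F^2|Z|^2)\big]$. ∎

**Proof of Theorem 4.2.** The score is odd, so the multiplier of $T$ is $m(\xi)=\frac i\sigma\mathbb E[W\operatorname{Si}(\sigma\langle\xi,Z\rangle)]$, where $\operatorname{Si}(r)=\int_0^r\frac{\sin y}{y}\,dy$. We have
$$\operatorname{Si}(r)^2\le\min(r^2,4)\le8\Big(1-\frac{\sin r}{r}\Big)=4\int_0^1|\exp(itr)-1|^2dt.$$
For the middle step, $1-\sin r/r$ is at least $r^2/6-r^4/120$ when $|r|\le2$, and at least $1/2$ otherwise. Also $|m(\xi)|^2\le\kappa^2\sigma^{-2}\,\mathbb E\operatorname{Si}(\sigma\langle\xi,Z\rangle)^2$ by Cauchy–Schwarz. Plancherel now gives, for every $L^2$ vector field $Y$,
$$\|T^*Y\|^2\le\frac{4\kappa^2}{\sigma^2}\,\mathbb E\|Y(\cdot+t\sigma Z)-Y\|^2.$$

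Let $\tilde s=(\mathbf 1\{c_f=c\}\,s_f)_{c\le C}$ and $Y_c=a\tilde s_c$. The definition of $P=P(f,t\sigma Z)$ gives $\mathbb E|\tilde s(X')-\tilde s(X)|^2\le2k(1-P)$. Split the increment of $a\tilde s$ as
$$a(x)\big(\tilde s(x')-\tilde s(x)\big)+\big(a(x')-a(x)\big)\tilde s(x').$$
With $w=f-g$, this yields
$$\sum_c\int\langle Y_c,T(aw_c)\rangle\le d\,\Big(\sum_c\|T^*Y_c\|^2\Big)^{1/2}\le\frac{2\kappa d}{\sigma}\Big(\sqrt{2k(1-P)}+\sigma F\sqrt{k\,\mathbb E|Z|^2}\Big).$$
By Lemma A.1, the left side differs from $\mathbb E\langle s_f,Tw_{c_f}\rangle$ by at most $\sqrt k\,K_ZF(d+\sigma F)$. Enlarging $K_Z$ finishes the proof. ∎

### A.2 Localization

Throughout A.2–A.5, $Z$ is Gaussian and (2) holds.

We use Mikhlin's theorem [13, Ch. IV]: a multiplier that is smooth off the origin, and whose derivatives of each order $j\ge0$ are $O(|\xi|^{-j})$, is bounded on $L^4$. The symbol of $R$ qualifies. Its $L^4$ operator norm does not depend on $\sigma$, by dilation, and the same holds for $R^*$.

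**Lemma A.2.** *Let the vector fields $Y_\sigma$ satisfy $|Y_\sigma|\le\Gamma$ for a fixed $\Gamma\in L^2$.*

*(i) If $\beta_\sigma$ is uniformly bounded and tends to 0 in measure on every ball, then $\|\beta_\sigma R^*Y_\sigma\|\to0$.*

*(ii) For every fixed bounded measurable $\beta$, $\|\beta R^*Y_\sigma-R^*(\beta Y_\sigma)\|\to0$.*

*Proof.* For bounded Lipschitz $\beta$, (3), density and duality give
$$\|\beta R^*Y-R^*(\beta Y)\|\le n\tau\operatorname{Lip}(\beta)\,\|Y\|.\tag{4}$$

(i) Restricting $Y_\sigma$ to $\{|x|\le N,\ \Gamma\le N\}$ changes it arbitrarily little in $L^2$, uniformly in $\sigma$. So we may assume that $|Y_\sigma|\le N$ with support in $\{|x|\le N\}$. On $\{|x|\le N+1\}$, use Hölder's inequality and the $L^4$ bound. Outside this ball, $R^*Y_\sigma\to0$ in $L^2$, by (4) with a cutoff that equals 1 on the smaller ball and vanishes outside the larger.

(ii) Let $\tilde\beta$ be a mollification of $\beta$ at scale $\sqrt\sigma$. By (4), its commutator is $O(\sqrt\sigma)$. The term $(\beta-\tilde\beta)R^*Y_\sigma$ tends to 0 by (i). The term $R^*((\beta-\tilde\beta)Y_\sigma)$ tends to 0 by domination. ∎

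**Lemma A.3.** *Suppose $\mathcal E(f)=O(\alpha^2)$, and put $u=a\,(f_{c_*}-\eta_*)/\alpha$. Then $\Pr(c_f\ne c_*)\to0$. For all uniformly bounded vector fields $\psi$, which may depend on $\sigma$,*
$$\mu^{-1}\,\mathbb E\langle\psi,Tf_{c_f}\rangle=\gamma\,\mathbb E\langle\psi,b\rangle+\int u\,R^*(a\psi)+o(1).$$

*Proof.* The functions $u_c=a(f_c-\eta_c)/\alpha$ are bounded in $L^2$. Hence $f\to\eta$ in probability, which gives the first claim.

The fields $T\eta_c$ are bounded and converge to $\nabla\eta_c$ in probability. So $\eta$ contributes $\gamma\,\mathbb E\langle\psi,b\rangle+o(1)$.

By Lemma A.1 and $\alpha=\mu\tau$, the difference $f-\eta$ contributes
$$\sum_c\int u_c\,R^*\big(\mathbf 1\{c_f=c\}\,a\psi\big)+o(1).$$
Replacing $c_f$ by $c_*$ costs $o(1)$. Lemma A.2(ii) then moves the indicator outside $R^*$. ∎

### A.3 Lower bound

Since $\lambda\nu=\alpha^2/\mu$,
$$J(f)/\alpha^2=\mathcal E(f)/\alpha^2-\mu^{-1}\,\mathbb E\langle s_f,Tf_{c_f}\rangle.\tag{5}$$
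Theorem 4.2 with $g=\eta$ gives $J\ge\mathcal E-O(\alpha)\sqrt{\mathcal E}-O(\alpha^2)$. Also $J(\eta)=O(\alpha^2)$. Hence $\inf J=O(\alpha^2)$, and models within $O(\alpha^2)$ of the infimum satisfy $\mathcal E(f)=O(\alpha^2)$. For such models, put
$$e=\mathbf 1_{S_f}-q,\qquad r=R^*(ae),\qquad Y=a\sqrt v\,e,\qquad g=vq-\gamma b.$$

**The reward.** We have $s_f=\bar q+e$. Moreover $\|R^*(a\bar q)\|\to0$, because $a\bar q$ is fixed and the multiplier tends to 0 pointwise. Lemma A.3 therefore gives
$$\mu^{-1}\,\mathbb E\langle s_f,Tf_{c_f}\rangle=B+\gamma\,\mathbb E\langle e,b\rangle+\int ur+o(1).$$

**The loss.** Merging all classes other than $c_*$ can only decrease the divergence. Since $y(1-y)\le v+|y-\eta_*|$ on $[0,1]$,
$$\mathrm{KL}(\eta\,\|\,f)\ge\int_{\eta_*}^{f_{c_*}}\frac{y-\eta_*}{y(1-y)}\,dy\ge\frac{(f_{c_*}-\eta_*)^2}{2(v+|f_{c_*}-\eta_*|)}.$$
Thus $\mathcal E/\alpha^2\ge\int u^2/(2v')$, where $v'=v+|f_{c_*}-\eta_*|\,\mathbf 1\{p>0\}$. Here $0<v'\le2$, and $v'-v\to0$ in measure on balls. Lemma A.2 gives
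$$\|\sqrt{v'-v}\;r\|\to0,\qquad\|\sqrt v\,r-R^*Y\|\to0.\tag{6}$$

**Completing the square.** By (6), $\int v'r^2=\|R^*Y\|^2+o(1)$. From $|q+e|^2=k$ we get
$$\|Y\|^2=V-2\,\mathbb E[v\langle q,e\rangle].\tag{7}$$
Substituting into (5) gives
$$\frac{J(f)}{\alpha^2}+B+\frac V2\ \ge\ \underbrace{\frac{\|Y\|^2-\|R^*Y\|^2}{2}}_{D_1}+\underbrace{\mathbb E\langle e,g\rangle}_{D_2}+\underbrace{\int\frac{(u-v'r)^2}{2v'}}_{D_3}-o(1).\tag{8}$$
Clearly $D_3\ge0$, and $D_1\ge0$ because $R$ is a contraction. Since $q$ is the projection of $\gamma b/v$,
$$\langle q'-q,g\rangle\ge0\quad\text{for all }q'\in\Delta,\tag{9}$$
so $D_2\ge0$ as well. This proves $\liminf\,(\inf J/\alpha^2)\ge-B-V/2$.

### A.4 Upper bound

**A periodic mixture of top-$k$ sets.** Let $q'\in\Delta$ have all entries in $(0,1)$. Define
$$G(y)=\max_{|S|=k}\langle\mathbf 1_S-q',y\rangle,\qquad\phi(y)=\min_{j\in2\pi\mathbb Z^n}G(y-j).$$
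The function $G$ depends only on the projection of $y$ onto $\mathbf 1^\perp$. It is coercive there, because $q'$ is in the relative interior of $\Delta$. The projection of $\mathbb Z^n$ lies in $\frac1n\mathbb Z^n$, so it is discrete. Locally, then, $\phi$ is a minimum of finitely many piecewise affine functions.

Consequently $\phi$ is periodic and Lipschitz, and
$$\nabla\phi(y)=\mathbf 1_{S(y)}-q',$$
where $S(y)$ is locally constant off a closed null set. Since $\nabla\phi$ has mean zero over a period, $|\nabla\phi|^2$ has mean $k-|q'|^2$.

Let $\phi^N=\sum_{|j|\le N}\hat\phi_j\exp(i\langle j,y\rangle)$ be a Fourier partial sum, and put $\omega=\sum_{|j|\le N}|j|\hat\phi_j\exp(i\langle j,y\rangle)$. The functions $\omega^2$, $|\nabla\phi^N|^2$ and $\langle\nabla\phi,\nabla\phi^N\rangle$ have a common mean, which increases to $k-|q'|^2$ with $N$. For each fixed $h\in L^2$,
$$\big\|R[h\,\omega(\cdot/\sigma^2)]-h\,(\nabla\phi^N)(\cdot/\sigma^2)\big\|\to0.\tag{10}$$
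Indeed, for $j\ne0$ the multiplier of $R$ at $\xi+j/\sigma^2$ tends boundedly to $ij/|j|$.

**Placing the mixtures.** Fix $\varepsilon>0$. By step-function approximation, choose finitely many disjoint closed cubes $Q_l$ and relatively interior points $q_l\in\Delta$ such that:

- the cubes have total probability at least $1-\varepsilon$;
- on each cube, one class has strictly largest posterior;
- $\sum_l\int_{Q_l}p\,|q-q_l|\le\varepsilon$.

Build $\phi_l,S_l,\omega_l$ from $q_l$. Take $N$ so large that each common mean $V_l$ is within $\varepsilon$ of $k-|q_l|^2$. Choose smooth cutoffs $0\le\chi_l\le1$ supported inside $Q_l$ with $\sum_l\int_{Q_l}p(1-\chi_l)\le\varepsilon$. Set
$$w=v\sum_l\chi_l\,\omega_l(\cdot/\sigma^2),\qquad f=\eta+\alpha\,(w+w')\,\frac{\mathbf 1_{\{c_*\}}-\eta}{1-\eta_*}.$$
The correction $w'$, chosen next, is Lipschitz, supported inside the cubes, and satisfies $|w'|\le\sigma$. For small $\alpha$, $f$ is a model with $c_f=c_*$ and $f_{c_*}=\eta_*+\alpha(w+w')$.

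**Imposing the ranking.** Fix $\sigma$. Choose finitely many smooth cutoffs $0\le\zeta\le1$ with disjoint supports inside the cubes. On each support, require $S_l(x/\sigma^2)$ to be a constant set $S$. Also require the sets $\{\zeta=1\}$ to cover the cubes up to probability $\varepsilon$.

Let $\Lambda$ be continuous, piecewise linear and 1-periodic, with slope 1 on $[0,1-\varepsilon]$. Let $w'$ be the sum of the terms
$$\frac Mm\,\zeta(x)\,\Lambda\big(m\langle\mathbf 1_S,x\rangle\big).$$
Where $\zeta=1$ and $\Lambda'=1$, this adds $\alpha M\mathbf 1_S$ to the saliency map. Choose $M$ so large that it forces $S_f=S$ there. Then choose $m$ so large that $|w'|\le\sigma$ and the descending parts have probability at most $2\varepsilon$. Outside a set of probability $4\varepsilon$, the input now lies in some $Q_l$ and
$$s_f(x)=q_l-\tfrac kn\mathbf 1+\nabla\phi_l(x/\sigma^2).\tag{11}$$

**The value.** The other classes are rescaled proportionally, so $\mathrm{KL}(\eta\,\|\,f)=(1+o(1))\,\alpha^2(w+w')^2/(2v)$ uniformly. Lemma A.3 applies with $u=a(w+w')$, and (10) evaluates $Ru$.

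Since $\limsup\|u\|^2\le k$, the set on which (11) fails contributes $O(\sqrt\varepsilon)$ to the reward. Rescaled bounded periodic functions converge weak-$*$ to their means. Therefore
$$\limsup\frac{J(f)}{\alpha^2}\le\sum_l\int_{Q_l}p\Big[vV_l\Big(\frac{\chi_l^2}2-\chi_l\Big)-\gamma\big\langle q_l-\tfrac kn\mathbf 1,b\big\rangle\Big]+O(\sqrt\varepsilon)=-B-\frac V2+O(\sqrt\varepsilon).$$
Letting $\varepsilon\to0$ proves the formula for $\inf J$.

Finally, $q$ maximizes
$$q'\mapsto\gamma\big\langle q'-\tfrac kn\mathbf 1,b\big\rangle+\tfrac v2(k-|q'|^2)\tag{12}$$
over $\Delta$. Comparing with $q'=\frac kn\mathbf 1$ shows that $B+V/2>0$.

### A.5 Structure of near-minimizers

Suppose $J(f)/\inf J\to1$. By (8) and A.4, each of $D_1,D_2,D_3$ tends to zero.

**Proof of Theorem 5.1(c).** For each fixed $L$, Prop. 4.1 gives
$$\int_{\sigma|\xi|\le L}|\hat Y|^2\le\frac{2D_1}{1-\operatorname{erf}(L/\sqrt2)^2}\to0.\tag{13}$$
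In particular, $Y\to0$ weakly. Testing against $a\psi\,\mathbf 1\{v\ge\varepsilon\}/\sqrt v$ and then letting $\varepsilon\to0$ gives
$$\mathbb E\langle e,\psi\rangle\to0\quad\text{for every fixed bounded }\psi.\tag{14}$$

Let $\mathcal Ah=\mathbb E_U\,h(\cdot+\sigma U)$. The characteristic function of $U$ vanishes at infinity, so (13) implies $\|\mathcal AY\|\to0$. Translations are continuous on the fixed function $a\sqrt v\in L^2$, and $e$ is bounded. Hence $\|\mathcal AY-a\sqrt v\,\mathcal Ae\|\to0$.

Since $v>0$, it follows that $\mathcal Ae\to0$ in probability. Also $\mathcal Aq\to q$ in probability, so $\mathcal A\mathbf 1_{S_f}\to q$. By (14),
$$\mathbb E\langle\mathbf 1_{S_f},\mathcal A\mathbf 1_{S_f}\rangle\to\mathbb E|q|^2.$$

It remains to discard class changes. Continuity of translations shows that the law of $X+\sigma U$ tends to that of $X$ in total variation, and that $\Pr(c_*(X+\sigma U)\ne c_*(X))\to0$. With $\Pr(c_f\ne c_*)\to0$, this gives
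$$\Pr\big(c_f(X+\sigma U)\ne c_f(X)\big)\to0,\tag{15}$$
which proves (c). ∎

**Proof of Theorem 5.1(a) and (b).** From $D_3\to0$ and (6) we get $\|u-vr\|\to0$. Since $0\le RR^*\le I$, we also have $\|Y-RR^*Y\|^2\le2D_1\to0$. For uniformly bounded $\psi$, (6) and Lemma A.2(ii) now give
$$\int u\,R^*(a\psi)=\int R^*Y\;R^*(a\sqrt v\,\psi)+o(1)=\mathbb E[v\langle e,\psi\rangle]+o(1).$$
Insert this in Lemma A.3. Because $\psi$ may depend on $\sigma$, we may take it to be the unit vector along the error. This yields
$$\mathbb E\big|\mu^{-1}Tf_{c_f}-(\gamma b+ve)\big|\to0.\tag{16}$$

Pair (16) with $s_f=\bar q+e$ and use (7) and (14). We obtain $\mathbb E\,\Theta/(\nu\mu)\to B+V$. Then (5) gives $\mathcal E/\alpha^2\to V/2$, and Lemma A.3 gives the rest of (a).

For the pairwise claim, note that $\gamma b+ve=v\mathbf 1_{S_f}-g$. Let $i\in S_f$ and $j\notin S_f$. Applying (9) to the indicator of $(S_f\setminus\{i\})\cup\{j\}$ gives $g_j-g_i\ge-\langle e,g\rangle$. So entry $i$ of $v\mathbf 1_{S_f}-g$ exceeds entry $j$ by at least $v-\langle e,g\rangle$. The variable $\langle e,g\rangle$ is nonnegative with mean $D_2\to0$, and (16) finishes the proof. ∎

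**Proof of Corollary 5.2.** (a) Here $\gamma=0$, so $q=\frac kn\mathbf 1$, $V>0$ and $\mu\to\infty$.

(b) Take $U$ uniform on the ball of radius $r$. If no stealthy perturbation of norm at most $r\sigma$ changes $S_f(x)$, then
$$|\mathcal A\mathbf 1_{S_f}(x)-\mathbf 1_{S_f(x)}|\le\sqrt{2k}\,\Pr\nolimits_U\big(c_f(x+\sigma U)\ne c_f(x)\big).$$
The right side tends to 0 in probability by (15). But $\mathcal A\mathbf 1_{S_f}\to q$, and $q(x)$ has positive distance from all $0/1$ vectors when $\gamma\operatorname{gap}(x)<1$. Such inputs therefore have vanishing probability.

(c) Put $B_0=\gamma\,\mathbb E\langle s_\eta,b\rangle$. The gain tends to $\nu(B+V-B_0)/\gamma$. Since $\mathbf 1_{S_\eta}$ maximizes $\langle\cdot,b\rangle$ on $\Delta$, we have $B\le B_0$. Taking $q'=\mathbf 1_{S_\eta}$ in (12) gives $B_0\le B+V/2$. ∎

### A.6 R2ET and worst-case thickness

Put $w=f_1-\eta_1$, $d^2=\mathbb Ew^2\le\min(1,\mathcal E)$ and $H=\mathbb E|\nabla^2w|$. We may assume $H<\infty$ when studying $J_R$. Let $z=s_f$ where $c_f=1$, and $z=-s_f$ elsewhere. The sum of gaps equals $n\langle z,\nabla f_1\rangle$, so
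$$J_R(f)\ge\mathcal E+\lambda_2H-n\lambda_1\,\mathbb E\langle z,\nabla w\rangle-O(\lambda_1+\lambda_2).\tag{17}$$

We need a weighted inequality of Gagliardo–Nirenberg type.

**Lemma A.4.** *Let $\varrho\ge0$ be $C^1$ with $\varrho$ and $\nabla\varrho$ integrable. For every $\ell>0$,*
$$\int\varrho\,|\nabla w|\le n\int\Big(\ell\varrho\,|\nabla^2w|+\frac{\varrho|w|}{\ell}+|\nabla\varrho|\,|w|\Big).$$

*Proof.* Fix $i$ and let $\Phi=\frac12\big(|w+\ell\partial_iw|-|w-\ell\partial_iw|\big)$, so $|\Phi|\le|w|$. With $\epsilon_\pm=\operatorname{sgn}(w\pm\ell\partial_iw)$, almost everywhere
$$\partial_i\Phi=\tfrac12(\epsilon_+-\epsilon_-)\,\partial_iw+\tfrac12(\epsilon_++\epsilon_-)\,\ell\,\partial_i^2w.$$
The first term is nonnegative, and it equals $|\partial_iw|$ when $\ell|\partial_iw|>|w|$. Hence $|\partial_iw|\le\partial_i\Phi+\ell|\partial_i^2w|+|w|/\ell$. Multiply by $\varrho$, integrate by parts, and sum over $i$. ∎

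Taking $\varrho=p$ gives
$$\mathbb E|\nabla w|\le n\,(\ell H+d/\ell+2Fd).\tag{18}$$

**Proof of Theorem 5.3(a).** Insert (18) in (17) with $\ell=\lambda_2/(2n^2\sqrt k\,\lambda_1)$. Since $J_R(\eta)=O(\lambda_1+\lambda_2)$,
$$\mathcal E+\tfrac12\lambda_2H\le O(\lambda_1^2/\lambda_2)\sqrt{\mathcal E}+O(\lambda_1+\lambda_2).$$
As $\lambda_1^4/\lambda_2^2=o(\lambda_1)$, we get $\mathcal E+\lambda_2H=O(\lambda_1+\lambda_2)$. Thus $dH=O\big((\lambda_1+\lambda_2)^{3/2}/\lambda_2\big)\to0$.

Optimizing $\ell$ in (18) gives $\mathbb E|\nabla w|\le2n\sqrt{dH}+2nFd\to0$. If the Bayes gap is almost surely positive, the top-$k$ sets therefore converge in probability. The argument for (15), applied to the pair $(c_f,S_f)$, gives $P\to1$. ∎

**Proof of Theorem 5.3(b).** Put $\ell=\lambda_2/\lambda_1$ and $A=\lambda_1/\ell$. Then $\ell\to0$, $A\to0$ and $\lambda_1+\lambda_2=o(A^2)$.

*A ripple lowers the objective.* Fix a smooth compactly supported $0\le\chi\le1$ with $\mathbb E\chi\ge0.8$. For a constant $\theta>0$, take $w=\theta A\chi(x)\sin(x_1/(4\ell))$. For small $A$ this defines a model with $\mathcal E\le K\theta^2A^2$, where $K$ depends only on $\chi$ and $\eta$. Also
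$$\sup|\nabla^2f_1|\le\frac{\theta A}{16\ell^2}+O(1/\ell).$$
The sum of gaps is a Lipschitz function of the gradient. For a gradient with a single nonzero entry $y$, it is at least $|y|$. Since $\mathbb E[\chi\,|\cos(X_1/(4\ell))|]\to\frac2\pi\mathbb E\chi>\frac12$, the mean sum of gaps is at least $\theta A/(8\ell)-O(1)$. Hence
$$J_R\le A^2\big(K\theta^2-\theta/16+o(1)\big).$$
Choosing $\theta$ small gives $\inf J_R\le-\theta_0A^2$ eventually, for some $\theta_0>0$.

*Such a gain requires instability.* Now let $f$ be arbitrary, and write $P=P(f,\sigma Z)$. Fix $\beta>0$. Choose a $C^1$ cutoff $0\le\zeta\le1$, compactly supported in $\{p>0\}$, with $\mathbb E(1-\zeta)\le\beta^2$. Then $|\nabla(p\zeta)|\le Lp$ for some $L$ depending on $\zeta$. With $z_\sigma=\mathbb E\,z(\cdot+\sigma Z)$, split
$$\mathbb E\langle z,\nabla w\rangle=\int p(1-\zeta)\langle z,\nabla w\rangle+\int\langle z-z_\sigma,\,p\zeta\nabla w\rangle+\int p\zeta\,\langle z_\sigma,\nabla w\rangle.$$

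- By Lemma A.4, the first term is at most $n\sqrt k\,\big(\sigma H+\beta d/\sigma+(2F+L)d\big)$.
- Moving the convolution onto $p\zeta\nabla w$ bounds the second by $\sqrt{kn}\,\sigma\,(H+L\,\mathbb E|\nabla w|)$. We then apply (18) at scale $\sigma$.
- For the third, integrate by parts. We have $\operatorname{div}z_\sigma(x)=\sigma^{-1}\mathbb E\langle Z,z(x+\sigma Z)-z(x)\rangle$ and $\mathbb E|z(X+\sigma Z)-z(X)|^2\le4k(1-P)$. So this term is at most $\sqrt k\,Ld+2d\sqrt{kn(1-P)}/\sigma$.

Once $L\sigma\le1$ and $\sigma\le1$, the three bounds sum to at most
$$K_n\Big[\sigma H+\frac d\sigma\big(\beta+\sqrt{1-P}\big)\Big]+O_\beta(1),$$
where $K_n$ depends only on $n$. Choose $\sigma=\ell/(nK_n)$. The Hessian terms in (17) then cancel, leaving
$$J_R(f)\ge\mathcal E-K'A\sqrt{\mathcal E}\,\big(\beta+\sqrt{1-P}\big)-o(A^2),\tag{19}$$
with $K'$ independent of $\beta$. In particular, the infimum is finite.

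If $J_R(f)\le-\theta_0A^2/2$, then (19) gives $\mathcal E=O(A^2)$. Minimizing its right side over $\mathcal E$ also gives
$$\big(\beta+\sqrt{1-P}\big)^2\ge2\theta_0/K'^2-o(1).$$
Letting $\beta\to0$ proves the claim. ∎

**Proof of Prop. 5.4.** Worst-case thickness is at least $\nu/n$ times the sum of gaps, minus $\nu\sqrt k\,\sigma\sup|\nabla^2f_1|$. The ripple computation above therefore applies with $\lambda_1=\lambda\nu/n$ and $\lambda_2=\lambda\nu\sqrt k\,\sigma$. It gives $\inf J_W\le-\theta_0A^2$, with $A\asymp\lambda/\sigma$.

Worst-case thickness is also at most the thickness for any admissible $Z$ supported in the unit ball. Theorem 4.2 with $g=\eta$ thus gives (19) for $J_W$, with $\beta=0$ and $P=P(f,t\sigma Z)$. The conclusion follows as before. ∎
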